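\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{\Large\bf $\ell_1-\alpha\ell_2$-Analysis with Tight Frames Can Need\\ Exponentially Fewer Measurements than $\ell_1$-Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments indicate that $\ell_1-\alpha\ell_2$-analysis outperforms $\ell_1$-analysis, but the known guarantees do not separate the two models. We separate them for Gaussian measurements. Consider two-level images with $n$ pixels and a shift-invariant Haar frame. Give both models the range of the pixel values, and let $\alpha$ be a large constant. For images made of rectangles, the nonconvex model is exact from $O(\log^4 n)$ measurements, while the convex model needs at least order $n^{1/4}$. For images with $C^2$ edges, their errors from $m$ measurements are of order $m^{-1}$ and $m^{-2/3}$, up to logarithms. Both exponents are sharp, and no method improves on the first. The guarantees hold at every stationary point and are reached by solving logarithmically many convex problems. For every localized tight frame, with no range constraint or quantization, we also show that the concave term lowers the phase transition in the proportional regime by at least order $\alpha\sqrt n$.
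\end{abstract}

\section{Introduction}

\subsection{Signal Reconstruction with Tight Frames}

Let $D\in\R^{n\times d}$ be a tight frame, $DD^\top=I_n$. We wish to recover a signal $x_0$ with sparse coefficients $D^\top x_0$ from $b=Ax_0+e\in\R^m$. Li, Ge and Geng \cite{LGG} extended the $\ell_1-\ell_2$ penalty \cite{YLHX} to this setting and proposed the model
\begin{equation}\label{asso}
\min_{x\in\R^n}\ \lambda\big(\|D^\top x\|_1-\alpha\|D^\top x\|_2\big)+\tfrac12\|Ax-b\|_2^2 .
\end{equation}
Its noiseless form is
\begin{equation}\label{con}
\min_{x\in\R^n}\ \|D^\top x\|_1-\alpha\|D^\top x\|_2\quad\text{subject to}\quad Ax=Ax_0 .
\end{equation}
The case $\alpha=0$ is $\ell_1$-analysis \cite{CENR}. For Gaussian $A$, its phase transition lies at the statistical dimension of a descent cone \cite{ALMT}; see \cite{GKM} for estimates with frames.

\begin{definition}
The statistical dimension of a closed convex cone $\cC\subset\R^n$ is $\delta(\cC)=\E\|\Pi_{\cC}g\|_2^2$, where $g$ is a standard Gaussian vector and $\Pi_\cC$ is the projection onto $\cC$.
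\end{definition}

In the experiments of \cite{LGG}, a positive $\alpha$ improves both the phase transition and the reconstructed images. The theory does not explain this. For example, \cite{LGG} uses a restricted isometry condition $\delta_s+C\theta_{s,s}<1$ with $C>1.7$, whereas $C=1.25$ is enough for $\ell_1$-analysis \cite{LLS}. For $D=I$ there are null space conditions no stronger than that of $\ell_1$ \cite{TW}, and recent consistency results \cite{HWY}. Also for $D=I$, a constant-factor gain is proved for two-step reweighting and certain amplitude distributions \cite{KXAH}, and gains are predicted by the replica method for other penalties \cite{MRO}. We know of no earlier proof that $\alpha>0$ saves measurements for a redundant frame.

\subsection{Image Reconstruction from Random Measurements}

Images are vectors indexed by $\Z_N^2$, where $N\ge4$ is a power of two and $n=N^2$. Let $T_jx(i)=x(i+e_j)$. The simplest shift-invariant Haar tight frame is
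\[
D^\top x=\tfrac1{2\sqrt2}\big((T_1+I)x,\ (T_2+I)x,\ (T_1-I)x,\ (T_2-I)x\big).
\]
We use normalized quantities:
\[
(x,y)=N^{-2}\langle x,y\rangle,\quad |x|_1=N^{-2}\|x\|_1,\quad |x|_2=N^{-1}\|x\|_2,\quad \partial_j=N(T_j-I),\quad\nabla=(\partial_1,\partial_2).
\]
The notation $|\cdot|_2=N^{-1}\|\cdot\|_2$ also applies to data vectors. We leave the low-pass bands out of the $\ell_1$ term, as is customary. That term is then a multiple of
\[
R(x)=N^{-2}\sum_i\|\nabla x(i)\| ,
\]
where $\|\cdot\|$ is the $\ell_1$ norm on $\R^2$ (the \emph{anisotropic} case). If the two details are combined into one complex coefficient, it is the $\ell_2$ norm (the \emph{isotropic} case). Note that $\|D^\top x\|_2=\|x\|_2$. After rescaling $\lambda$, multiplying $\alpha$ by $2\sqrt2$, and imposing the range of the pixel values, \eqref{asso} becomes
\begin{equation}\label{model}
\min_{x\in\cQ}\ \lambda\big(R(x)-\alpha|x|_2\big)+\tfrac12|Ax-b|_2^2,\qquad \cQ=[-1,1]^n .
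\end{equation}
Let $S_Nu$ be the array of pixel averages of a function $u$ on $\T^2=(\R/\Z)^2$. We identify arrays with step functions.

\begin{definition}\label{classes}
Fix $L\ge7$.
\begin{enumerate}
\item[(a)] The class $\mathcal R_L$ of \emph{block images} consists of the nonconstant $x_0\in\{\pm1\}^n$ with the following property. There are nonempty sets $X_1,X_2\subset\Z_N$, with cyclic gaps at least $2N/L$, such that $\partial_jx_0(i)=0$ whenever $i_j\notin X_j$.
\item[(b)] The class $\mathcal E_L$ of \emph{curved images} consists of the nonconstant $f:\T^2\to\{\pm1\}$ with the following properties. The jump set is a finite union of disjoint closed $C^2$ curves. Its unit normal, pointing towards the larger value, extends to an $L$-Lipschitz field $Z$ with $\|Z\|_2\le1$ everywhere. We then set $x_0=S_Nf$.
\end{enumerate}
We always use the anisotropic $R$ for block images and the isotropic $R$ for curved images.
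\end{definition}

For $\alpha=0$, \eqref{model} is total variation minimization. On these classes, the sparsity-based bounds of Needell and Ward \cite{NW} give error $m^{-1/2}$, and exact recovery from $\sqrt n$ measurements, up to logarithms. For rectangular images, Chatterjee and Goswami \cite{CG} found the sharper complexity $n^{1/4}$ in the denoising problem; see also \cite{Zhang}.

\subsection{Contributions}

Throughout, $A$ has independent $N(0,1/m)$ entries unless stated otherwise.
\begin{enumerate}
\item[(i)] For block images and $m\ge C\log^4n$, the true image is the only stationary point of \eqref{model}. For $\alpha=0$ and $m\le cn^{1/4}$, recovery fails for every $\lambda$ (Theorem \ref{block}).
\item[(ii)] For curved images, every stationary point has error $O(m^{-1})$ up to logarithms, which is optimal among all methods. For $\alpha=0$ the exact exponent is $2/3$ (Theorem \ref{curved}). The convex exponent also appears to be new.
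\item[(iii)] For localized tight frames and signals with arbitrary amplitudes, \eqref{con} saves at least $c\alpha\sqrt n$ measurements for $0<\alpha\le a\sqrt n$. Two linear programs find the signal (Theorem \ref{frames}).
\end{enumerate}
Part (iii) includes the range $0<\alpha\le1$ of \cite{LGG} for large $n$. Parts (i) and (ii) need a larger constant $\alpha$, independent of $m$ and $n$. Such values are admissible because $\cQ$ is compact.

The mechanism behind (i) and (ii) is simple. The convex model can lower its penalty by reducing the contrast, and can restore the data at a smaller cost by roughening the edges. The concave term removes the reward for reducing the contrast.

\subsection{Notations and Organization}

The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $m$ or $n$. We write $t_+=\max(t,0)$, and $\TV(u)$ for the isotropic total variation of a function on $\T^2$. The Gaussian width of a set, and its normalized version for images, are
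\[
w(T)=\E\sup_{u\in T}\langle g,u\rangle,\qquad \bar w(\cK)=\E\sup_{h\in\cK}|(W,h)|,\quad\text{where } W=Ng .
\]

Section \ref{s2} describes the algorithm and the Gaussian tools. Section \ref{s3} treats images, and Section \ref{s4} treats general frames. Section \ref{s5} concludes. The main width estimate is proved in the appendix.

\section{Preliminaries}\label{s2}

We use the difference of convex algorithm (DCA), as in \cite{YLHX}. Given $x^k\in\cQ$, put $v=x^k/|x^k|_2$; if $x^k=0$, take any $v$ with $|v|_2\le1$. Then choose
\begin{equation}\label{dca}
x^{k+1}\in\arg\min_{x\in\cQ}\ \lambda\big(R(x)-\alpha(v,x)\big)+\tfrac12|Ax-b|_2^2 .
\end{equation}
For \eqref{con}, the step minimizes $\|D^\top x\|_1-\alpha\langle v,x\rangle$ over the feasible set, with $v$ a subgradient of $\|\cdot\|_2$ at $x^k$. A point is \emph{stationary} if a step can leave it unchanged. Every local minimizer is stationary, because the convex function in the step majorizes the objective and agrees with it at $x^k$.

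We recall three facts. Part (i) is due to Gordon \cite{Gordon}. Part (ii) is the Gaussian Chevet inequality combined with concentration \cite{Ver}. Part (iii) is \cite[Theorem I]{ALMT}.

\begin{lemma}\label{gauss}
Let $G=\sqrt m\,A$ and $t\ge0$.
\begin{enumerate}
\item[(i)] For $T\subset S^{n-1}$, with probability at least $1-e^{-t^2/2}$, $\ \inf_{u\in T}\|Gu\|_2\ge\sqrt{m-1}-w(T)-t$.
\item[(ii)] If $\|u\|_2\le r$ on $T$, then with the same probability $\sup_{u\in T}\|Gu\|_2\le r(\sqrt m+t)+w(T)$.
\item[(iii)] Let $\cC$ be a closed convex cone. The probability that $\ker A\cap\cC=\{0\}$ is at least $1-4e^{-t^2/8}$ if $m\ge\delta(\cC)+t\sqrt n$, and at most $4e^{-t^2/8}$ if $m\le\delta(\cC)-t\sqrt n$.
\end{enumerate}
\end{lemma}

The next estimate says that noise correlates weakly with an image that varies little in one direction. It is a directional version of the pseudoinverse argument of H\"utter and Rigollet \cite{HR}.

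\begin{proposition}\label{dir}
There is a random variable $\Xi$ with $\E\Xi\le C\log N$ such that
\begin{equation}\label{direq}
|(W,y)|\le\Xi\,\epsilon^{-1/2}\big(|y|_1+|t\cdot\nabla y|_1+\epsilon R(y)\big)
\end{equation}
for all images $y$, all unit vectors $t\in\R^2$ and all $\epsilon\in[N^{-2},1]$.
\end{proposition}

\begin{proof}
Fix $t$ and $\epsilon$, and put $Hy=(y,\ t\cdot\nabla y,\ \epsilon\nabla y)$. Then $(W,y)=(V,Hy)$ with $V=H(H^\top H)^{-1}W$. The Fourier symbol of $\partial_j$ is $\omega_j(k)=N(e^{2\pi \mathrm ik_j/N}-1)$, and that of $H^\top H$ is
\[
Q(k)=1+|t\cdot\omega(k)|^2+\epsilon^2\|\omega(k)\|_2^2 .
\]
Each entry of $V$ is a centered Gaussian variable of variance at most $\sum_k1/Q(k)$.

By symmetry, assume $|t_1|\ge|t_2|$. For fixed $k_2$, the numbers $t\cdot\omega(k)$ are $N$ equally spaced points on a circle of radius at least $N/\sqrt2$. Let $k_1^*$ index the one nearest the origin. Then $|t\cdot\omega(k)|\ge|k_1-k_1^*|$, with distances taken cyclically. Since $|\omega_2(k)|\ge|k_2|$ for $|k_2|\le N/2$,
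\[
\sum_k\frac1{Q(k)}\le\sum_{|k_2|\le N/2}\ \sum_{j\in\Z}\frac1{1+j^2+\epsilon^2k_2^2}\le\sum_{|k_2|\le N/2}\frac C{1+\epsilon|k_2|}\le\frac{C\log N}{\epsilon}.
\]
Let $\Xi$ be a constant multiple of the maximum of $\sqrt\epsilon\,\|V\|_\infty$ over dyadic $\epsilon$ and over $t$ in an $N^{-2}$-net of the circle. This is a maximum of polynomially many Gaussian variables of variance $O(\log N)$, so $\E\Xi\le C\log N$. Rounding $\epsilon$ and $t$ changes the right side of \eqref{direq} by a bounded factor.
\end{proof}

The lower bounds rest on the following fact.

\begin{proposition}\label{zono}
Let $q=1600m$. Suppose that $y_1,\dots,y_q$ have disjoint supports and $|y_j|_2^2\ge\sigma^2/q$. With probability at least $1-e^{-m}$, the set $\{\sum_j\xi_jAy_j:\xi\in[0,1]^q\}$ contains every $b'\in\R^m$ with $|b'|_2\le\sigma$.
\end{proposition}

\begin{proof}
We have $Ay_j/N=|y_j|_2\,g_j/\sqrt m$ with independent standard Gaussian vectors $g_j\in\R^m$. Put $Y=\min_{\|u\|_2=1}\sum_j\langle g_j,u\rangle_+$. Symmetrization and contraction give
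\[
\E Y\ge q/\sqrt{2\pi}-4\sqrt{qm}\ge0.29\,q .
\]
Since $Y$ is $\sqrt q$-Lipschitz, $Y\ge q/4$ with probability at least $1-e^{-m}$. The support function of our convex set, divided by $N$, is then at least $\sigma Y/\sqrt{qm}\ge\sigma$ on the unit sphere.
\end{proof}

\section{Main Results for Images}\label{s3}

\subsection{Auxiliary Lemmas}

We attach a field $z=(z_1,z_2)$ to each image. For a curved image, $z(i)=Z(i/N)$. For a block image, let $\varrho_j(i)=\operatorname{dist}(i_j,X_j)/N$ and
\[
z_j(i)=(1-L\varrho_j(i))_+\operatorname{sign}\partial_jx_0(i'),
\]
where $i'$ is obtained from $i$ by moving $i_j$ to the nearest point of $X_j$. In both cases $|\partial_jz_j|\le L$. Define
\begin{equation}\label{breg}
p=\nabla^\top z,\qquad B(x)=R(x)-(p,x)=N^{-2}\sum_i\big(\|\nabla x(i)\|-z(i)\cdot\nabla x(i)\big).
\end{equation}
Then $\|p\|_\infty\le2L$, and every summand in $B$ is nonnegative. Thus $B$ plays the role of a Bregman distance, as in \cite{BO,HW}. For a block image,
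\begin{equation}\label{pin}
B(x_0)=0,\qquad B(x)\ge\sum_{j=1,2}|\varrho_j\,\partial_j(x-x_0)|_1,
\end{equation}
because $1-|z_j|\ge\varrho_j$ and $\varrho_j\partial_jx_0=0$.

Pixelation distorts the direction of a curved edge, so in the curved case we compare with a smoothed image. Let $u_\tau$ be the convolution of $u$ with a fixed smooth even probability density, rescaled to have support in the disc of radius $\tau$.

\begin{lemma}\label{disc}
Let $N^{-1/2}\le\tau\le1$. For every $u$ of bounded variation,
\[
R(S_Nu_\tau)\le(1+C\tau)\TV(u),\qquad\|S_Nu_\tau-u\|_{L^1}\le C\tau\TV(u).
\]
For $f\in\mathcal E_L$ we have $\TV(f)\le2L$, $\ (p,S_Nf_\tau)\ge\TV(f)-C\tau$, and $B(S_Nf_\tau)\le C\tau$.
\end{lemma}

\begin{proof}
The array $\nabla S_Nu_\tau$ consists of the pixel averages of the difference quotients of $u_\tau$ with step $1/N$. The second derivatives of $u_\tau$ have $L^1$ norm at most $C\TV(u)/\tau$. Hence these quotients differ from the gradient of $u_\tau$, in $L^1$, by at most $C\TV(u)/(N\tau)\le C\tau\TV(u)$. Jensen's inequality gives the first bound. The second follows from $\|u(\cdot+y)-u\|_{L^1}\le\|y\|_2\TV(u)$.

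Next, $\TV(f)=-\int f\operatorname{div}Z\le2L$. By the comparison above, $(p,S_Nf_\tau)$ is within $C\tau$ of $-\int f_\tau\operatorname{div}Z$, which is within $C\tau$ of $\TV(f)$. The bound on $B$ follows from \eqref{breg}.
\end{proof}

From now on we set
\[
(\tau,\tilde x,R_0)=
\begin{cases}
(0,\ x_0,\ R(x_0))&\text{for block images},\\
(N^{-1/2},\ S_Nf_\tau,\ \TV(f))&\text{for curved images}.
\end{cases}
\]
In both cases $\tilde x\in\cQ$, and
\begin{equation}\label{facts}
B(\tilde x)+|\tilde x-x_0|_1+|\tilde x-x_0|_2^2+(1-|\tilde x|_1)\le C\tau,\qquad(p,\tilde x)\ge R_0-C\tau .
\end{equation}
Put
\[
E(x)=B(x)+|x-\tilde x|_1+\tau .
\]
Let $\cK(s)$ be the union, over all images in the class, of the sets $\{x-\tilde x:x\in\cQ,\ E(x)\le s^2\}$. The following estimate is our main tool.

\begin{proposition}\label{width}
Let $s\ge1/N$. The following hold with $C=C(L)$.
\begin{enumerate}
\item[(i)] For block images, $\bar w(\cK(s))\le C(s+s^2)\log^2N$.
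\item[(ii)] For curved images, $\bar w(\cK(s))\le C(\sqrt s+s^2)\log N$.
\item[(iii)] $\bar w(\{x_0-\tilde x:f\in\mathcal E_L\})\le C\tau^{1/4}\log N$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{lemma}\label{meas}
Let $\mu=m^{-1/2}\log N\le1$. With probability at least $1-Ce^{-cm}$, the following hold for all images in the class and all $x\in\cQ$, where $h=x-\tilde x$ and $E=E(x)$. For block images,
\begin{equation}\label{m1}
|h|_2\le2|Ah|_2+C\mu\log N\,\big(\sqrt E+E+1/N\big).
\end{equation}
For curved images,
\begin{equation}\label{m2}
|h|_2\le2|Ah|_2+C\mu\,(E^{1/4}+E),\qquad|A(x_0-\tilde x)|_2\le C(\sqrt\tau+\mu^2).
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$ and let $r_s=4\bar w(\cK(s))/\sqrt m$. The directions of the vectors $h\in\cK(s)$ with $|h|_2>r_s$ form a set of width at most $\sqrt m/4$. By Lemma \ref{gauss}(i), with probability at least $1-Ce^{-cm}$ all these vectors satisfy $|h|_2\le2|Ah|_2$. Hence $|h|_2\le2|Ah|_2+r_s$ on $\cK(s)$.

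Since $E\le CN$ on $\cQ$, we need a union bound over only $O(\log N)$ dyadic values of $s$. Choosing $s$ comparable to $\sqrt E+1/N$ gives the two bounds on $|h|_2$. Finally, Lemma \ref{gauss}(ii), \eqref{facts} and Proposition \ref{width}(iii) give $|A(x_0-\tilde x)|_2\le C\sqrt\tau+C\mu\tau^{1/4}\le C(\sqrt\tau+\mu^2)$.
\end{proof}

\subsection{Separation of the Two Models}

For the nonconvex model we assume
\begin{equation}\label{par}
\alpha\ge2L+1,\qquad0<\lambda\le\frac1{100\alpha}.
\end{equation}
Constants in the corresponding statements may depend on $L$, $\alpha$ and $\lambda$. A \emph{convex solution} means a minimizer of \eqref{model} with $\alpha=0$ and any $\lambda>0$, or a minimizer of $R$ on $\{x\in\cQ:Ax=b\}$.

\begin{theorem}\label{block}
Let $b=Ax_0$.
\begin{enumerate}
\item[(i)] Assume \eqref{par} and $m\ge C\log^4n$. With probability at least $1-Ce^{-cm}$, the following holds for all $x_0\in\mathcal R_L$. The image $x_0$ is the only stationary point of \eqref{model}, and DCA reaches it in $C\log n$ steps from any start.
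\item[(ii)] Let $x_0\in\mathcal R_L$ and $m\le cn^{1/4}$. With probability at least $1-C\exp(-cn^{1/4})$, every convex solution $\hat x$ satisfies $|\hat x-x_0|_2\ge cn^{-1/4}$. Here $c,C$ depend only on $L$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{curved}
Let $m\ge\log^2N$ and $b=Ax_0+e$.
\begin{enumerate}
\item[(i)] Assume \eqref{par}. With probability at least $1-Ce^{-cm}$, for all $f\in\mathcal E_L$ and all $e$, every stationary point $\hat x$ of \eqref{model} satisfies
\[
|\hat x-x_0|_2\le C\zeta,\qquad\zeta=\frac{\log^2N}m+|e|_2+N^{-1/4}.
\]
From any start, DCA satisfies $|x^k-x_0|_2\le2^{1-k}+C\zeta$.
\end{enumerate}
Suppose now that $e=0$ and $N\ge m^4$, so that $\zeta\le2m^{-1}\log^2N$.
\begin{enumerate}
\item[(ii)] For each $f\in\mathcal E_L$, with probability at least $1-Ce^{-cm}$, every convex solution satisfies
\[
|\hat x-x_0|_2\ge c\,m^{-2/3}.
\]
Here $c,C$ depend on $f$ and $L$.
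\item[(iii)] Let $\alpha=0$ and $\lambda=(m^{-1}\log^2N)^{2/3}$. With probability at least $1-Ce^{-cm}$, for all $f\in\mathcal E_L$, every minimizer of \eqref{model} satisfies $|\hat x-x_0|_2\le C(L)\,\lambda$.
\item[(iv)] For large $m$, every matrix $A\in\R^{m\times n}$ and every reconstruction map have error at least $c/m$ on some $f\in\mathcal E_L$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two models have the same frame, data and range constraint, so the gain is due to the concave term. We do not claim a gain over all convex programs. For instance, curvelet methods attain the exponent in Theorem \ref{curved}(i) \cite{Donoho}. The exponent $1/4$ in Theorem \ref{block}(ii) is that of \cite{CG}. We prove this part because it must hold in the presence of the range constraint.
\end{remark}

\begin{remark}
A concave quadratic term on a box was used with DCA for discrete tomography in \cite{SSWH}. Two-level denoising has an exact convex relaxation \cite{CEN}. Controlling all stationary points through restricted strong convexity is an idea of Loh and Wainwright \cite{LW}. What is new here is that the concave term reduces $E$ from first order to second order in the error, and that Proposition \ref{width} turns this into a different exponent.
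\end{remark}

\begin{proof}[Proof of Theorems \ref{block}(i) and \ref{curved}(i), (iii)]
We work on the event of Lemma \ref{meas}. Consider one step \eqref{dca}, and write
\[
h=x^{k+1}-\tilde x,\quad r=|h|_2,\quad E=E(x^{k+1}),\quad\rho=|v-\tilde x|_2,\quad\tilde e=b-A\tilde x .
\]
Compare the values at $x^{k+1}$ and at $\tilde x$. By \eqref{breg}, \eqref{facts} and $\frac12|Ah-\tilde e|_2^2-\frac12|\tilde e|_2^2\ge\frac14|Ah|_2^2-|\tilde e|_2^2$,
\begin{equation}\label{basic}
\lambda\big(B(x^{k+1})-2L|h|_1-\alpha(v,h)\big)+\tfrac14|Ah|_2^2\le C\lambda\tau+|\tilde e|_2^2 .
\end{equation}
For $y,y'\in[-1,1]$ we have
\begin{equation}\label{lock}
-y(y'-y)\ge|y'-y|-2(1-|y|).
\end{equation}
Indeed, take $y\ge0$. The claim follows from $|y'-y|\le2$ if $y'\le y$, and from $|y'-y|\le1-y$ otherwise. Averaging \eqref{lock} over the pixels gives $-(\tilde x,h)\ge|h|_1-C\tau$. Under \eqref{par}, inequality \eqref{basic} therefore yields
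\begin{equation}\label{step}
\lambda E+\tfrac14|Ah|_2^2\le\lambda\alpha(v-\tilde x,h)+C\lambda\tau+|\tilde e|_2^2 .
\end{equation}
Also $|v-x^k|_2\le1-|x^k|_2$ and $|\tilde x|_2\ge1-C\tau$, so that
\begin{equation}\label{rho}
\rho\le2|x^k-\tilde x|_2+C\tau .
\end{equation}
We shall use $\rho,r\le2$ and $\frac12\sqrt{\rho r}\le r/2+\rho/8$.

\emph{Block images.} Here $\tau=0$ and $\tilde e=0$. By \eqref{step}, $E\le\alpha\rho r$ and $|Ah|_2\le\sqrt{\rho r}/5$. If the constant in $m\ge C\log^4n$ is large enough, \eqref{m1} gives
\[
r\le\tfrac12\sqrt{\rho r}+\frac1{32\alpha N},\qquad\text{hence}\qquad|x^{k+1}-x_0|_2\le\tfrac12|x^k-x_0|_2+\frac1{16\alpha N}.
\]
For $k\ge C\log n$ we get $|x^k-x_0|_2\le1/(4\alpha N)$, and so $\|v-x_0\|_\infty\le N\rho\le1/(2\alpha)$. Now \eqref{step} gives $|h|_1\le E\le|h|_1/2$. Thus $x^{k+1}=x_0$. A stationary point generates a constant DCA sequence, so it equals $x_0$. One exists because $\cQ$ is compact.

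\emph{Curved images.} We may assume $\zeta\le1$. By \eqref{m2}, $|\tilde e|_2\le C\zeta$, and we have $\tau\le\zeta^2$. Hence \eqref{step} gives $E\le\alpha\rho r+C\zeta^2\le C$ and $|Ah|_2\le\sqrt{\rho r}/5+C\zeta$. Using \eqref{m2} and $\mu^2\le\zeta$, we find
\[
r\le\tfrac25\sqrt{\rho r}+C\zeta+C\mu(\rho r)^{1/4}+C\mu\sqrt\zeta\le\tfrac12\sqrt{\rho r}+C\zeta .
\]
With \eqref{rho} this gives $|x^{k+1}-\tilde x|_2\le\frac12|x^k-\tilde x|_2+C\zeta$. Since $|\tilde x-x_0|_2\le C\zeta$, Theorem \ref{curved}(i) follows.

\emph{The convex upper bound.} Now $\alpha=0$ and $\lambda=\mu^{4/3}$, and constants depend only on $L$. We have $\sqrt\tau+|\tilde e|_2\le C\lambda$. By \eqref{basic} and $|h|_1\le r$, we get $E\le C(r+\lambda)$ and $|Ah|_2^2\le C\lambda(r+\lambda)$. Then \eqref{m2} gives
\[
r\le C\lambda^{1/2}(r+\lambda)^{1/2}+C\lambda^{3/4}(r+\lambda)^{1/4},
\]
so $r\le C\lambda$.
\end{proof}

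\begin{proof}[Proof of Theorems \ref{block}(ii) and \ref{curved}(ii)]
Suppose that $y_1,\dots,y_q$ satisfy the hypotheses of Proposition \ref{zono} with $4|x_0-\tilde x|_2\le\sigma\le1$. Suppose also that
\begin{equation}\label{rough}
x_\xi:=\tilde x+\sum_j\xi_jy_j\in\cQ,\qquad R(x_\xi)\le R_0+\Delta\qquad\text{for all }\xi\in[0,1]^q .
\end{equation}
Put $\epsilon=\sigma/8$. The fixed vector $y=x_0/(1-\epsilon)-\tilde x$ has $|y|_2\le\sigma/2$. So, with probability at least $1-Ce^{-cm}$, we have $|Ay|_2\le\sigma$, and Proposition \ref{zono} provides $\xi$ with $(1-\epsilon)Ax_\xi=Ax_0$.

The image $(1-\epsilon)x_\xi\in\cQ$ fits the data exactly. Every convex solution therefore has $R(\hat x)\le(1-\epsilon)R_0+\Delta$. On the other hand, $R(\hat x)\ge(p,\hat x)\ge R_0-C\tau-2L|\hat x-x_0|_2$. Thus
\begin{equation}\label{low}
2L\,|\hat x-x_0|_2\ge\sigma R_0/8-\Delta-C\tau .
\end{equation}
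It remains to choose the $y_j$.

\emph{Block images.} Deleting rows of $A$ preserves an exact fit, so we may take $m=\lfloor c_1\sqrt N\rfloor$, with $N$ large. The image has a straight edge of at least $2N/L$ pixels, so $R_0\ge4/L$. On the negative side of this edge, choose $q$ disjoint runs of $\lfloor N/(Lq)\rfloor$ pixels adjacent to it. Let $y_j$ be twice the indicator of the $j$th run.

Flipping a run does not increase the variation across the edge. It adds at most $4/N$ to $R$ at the two ends of the run. By convexity, \eqref{rough} holds with $\Delta=4q/N$. We may take $\sigma^2=2/(LN)$. For small $c_1$, the right side of \eqref{low} is at least $c/\sqrt N$.

\emph{Curved images.} We may assume that $m$ is large. In a small rotated rectangle, $f=1$ below the graph of a $C^2$ function $\gamma$, and $f=-1$ above it. Divide the base into $q$ equal intervals. On the middle half of the $j$th interval place a rescaled copy $\phi_j\ge0$ of a fixed smooth bump, of height $\beta=c_1m^{-4/3}$. Let $F_j$ be the region between $\gamma$ and $\gamma+\phi_j$, and put $y_j=2S_N(1_{F_j})_\tau$.

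Since $\tau\le m^{-2}$, the $y_j$ have disjoint supports of area at most $C\beta/q$. Also $|y_j|_1\ge c\beta/q$. By the Cauchy--Schwarz inequality we may take $\sigma=c\sqrt\beta$. This exceeds $4|x_0-\tilde x|_2$, which is at most $C/m$.

If $\phi$ is the sum of any subset of the bumps, Taylor's formula and an integration by parts give
\[
\int\sqrt{1+(\gamma'+\phi')^2}-\int\sqrt{1+\gamma'^2}\le\int\frac{\gamma'\phi'}{\sqrt{1+\gamma'^2}}+\frac12\int\phi'^2\le C(\beta+\beta^2m^2).
\]
By convexity and Lemma \ref{disc}, \eqref{rough} holds with $\Delta=C(\beta+\beta^2m^2+\tau)$. The right side of \eqref{low} is at least $(c\sqrt{c_1}-Cc_1^2-o(1))\,m^{-2/3}$. Choose $c_1$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{curved}(iv)]
This is a standard antipodal argument. Let $q=2m$, and let $\phi\ge0$ be a smooth bump supported in $(0,1)$. For $\xi\in[-1,1]^q$ put
\[
\gamma_\xi(y_1)=c_1q^{-2}\sum_{j=0}^{q-1}\xi_j\phi(qy_1-j),\qquad f^\xi(y)=\operatorname{sign}\sin2\pi(y_2-\gamma_\xi(y_1)).
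\]
For small $c_1$, the field $Z=\cos(2\pi(y_2-\gamma_\xi))\,(-\gamma_\xi',1)/(1+\gamma_\xi'^2)^{1/2}$ shows that $f^\xi\in\mathcal E_7$.

For $u\in S^m$, let $P_u$ be the polynomial of degree at most $m$ with coefficient vector $u$. Let $\xi_j(u)$ be $KP_u(j)$, truncated to $[-1,1]$. Each $P_u$ has at most $m$ zeros. By compactness, for large $K$ every $\xi(u)$ has at least $m$ entries equal to $\pm1$.

The Borsuk--Ulam theorem gives a $\xi=\xi(u)$ with $AS_Nf^{\xi}=AS_Nf^{-\xi}$. We have $\|f^\xi-f^{-\xi}\|_{L^2}^2\ge cmq^{-3}$, while $\|f^{\pm\xi}-S_Nf^{\pm\xi}\|_{L^2}^2\le C/N$. So two pixel images at distance at least $c/m$ have the same data.
\end{proof}

\begin{remark}[More grey levels]
Let the images take values in a known finite set $\Gamma\subset[-1,1]$ that contains $\pm1$ and has gaps at least $2\nu$. Let $\psi$ be the piecewise linear interpolant of $y^2/2$ on $\Gamma$. Up to an affine function, $\psi$ is a positive combination of shifted absolute values. In \eqref{model}, replace $-\alpha|x|_2$ by $\alpha(|\psi(x)|_1-|x|_2^2/2)$, with $\alpha\ge(2L+1)/\nu$. The inequality
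\[
\psi(y')-\psi(y)-y(y'-y)\ge\nu|y'-y|-C\operatorname{dist}(y,\Gamma)
\]
holds for $y\in\Gamma$ by convexity, and for other $y$ by Lipschitz continuity. It replaces \eqref{lock} and gives \eqref{step} with $v=x^k$. The rest of the argument does not use that there are only two values. So Theorems \ref{block}(i) and \ref{curved}(i) hold for this variant, with constants that also depend on $\Gamma$.
\end{remark}

\section{Main Result for General Tight Frames}\label{s4}

We return to \eqref{con}, with no range constraint and with all coefficients penalized. Let $d_i$ be the columns of $D$, and let $P(x)=\|D^\top x\|_1$. For $x_0\ne0$ define the convex cones
\[
\cC_\gamma=\big\{u:P'(x_0;u)\le\gamma\langle x_0,u\rangle/\|x_0\|_2\big\},\qquad\delta=\delta(\cC_0),
\]
where $P'$ is the directional derivative. The signal $x_0$ is the unique solution of $\ell_1$-analysis exactly when $\ker A\cap\cC_0=\{0\}$. For some $\Lambda\ge2$ we assume
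\begin{gather}
\|d_i\|_2\ge1/\Lambda,\qquad\sum_j|\langle d_i,d_j\rangle|\le\Lambda\qquad\text{for all }i,\label{loc}\\
P(x_0)\ge\sqrt n\,\|x_0\|_2/\Lambda,\qquad\delta\le(1-1/\Lambda)\,n.\label{prop}
\end{gather}
Condition \eqref{loc} holds for undecimated wavelet frames with finite filters and a fixed number of levels, such as the one used in \cite{LGG}. Condition \eqref{prop} describes the proportional regime: the effective sparsity is a fraction of $n$, and $\ell_1$-analysis achieves some compression.

\begin{theorem}\label{frames}
Assume \eqref{loc} and \eqref{prop}. There are $a,c,C>0$, depending only on $\Lambda$, such that the following hold for $0<\alpha\le a\sqrt n$.
\begin{enumerate}
\item[(i)] $\delta(\cC_{\alpha/2})\le\delta_*:=\delta+1-\alpha\sqrt n/(2\Lambda^4)$.
\item[(ii)] Let $m\ge\delta-cn$. Outside an event of probability at most $Ce^{-cn}$, the condition $\ker A\cap\cC_{\alpha/2}=\{0\}$ implies that $x_0$ is the only stationary point and the only global minimizer of \eqref{con}, and that DCA reaches it in two steps from any start.
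\end{enumerate}
In particular, for $t\ge0$ and $m\ge\delta_*+t\sqrt n$, these conclusions hold with probability at least $1-4e^{-t^2/8}-Ce^{-cn}$.
\end{theorem}

\begin{remark}
For $\alpha=a\sqrt n$, Lemma \ref{gauss}(iii) gives an interval of values of $m$, of length proportional to $n$, on which DCA succeeds and $\ell_1$-analysis fails. Both events have probability at least $1-Ce^{-cn}$. The two-step structure resembles that of \cite{KXAH}, but we need no formula for $\delta$ and no distribution on the amplitudes.
\end{remark}

\begin{proof}
Scale so that $\|x_0\|_2=1$, and put $\kappa=P(x_0)$. Take $a\le1/\Lambda$, so that $\alpha\le\kappa$. Since $\sum_i\|d_i\|_2^2=n$, we have $d\le\Lambda^2n$. The polar cone of $\cC_0$ is generated by $\partial P(x_0)$. Hence
\[
g=y+tp,\qquad y=\Pi_{\cC_0}g,\quad t\ge0,\quad p\in\partial P(x_0),\quad\langle y,tp\rangle=0 .
\]
Here $\langle p,x_0\rangle=\kappa\le\|p\|_2\le\sqrt d$, and $|\langle d_i,p\rangle|\le\Lambda$ by \eqref{loc}.

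(i) The vector $t(p-\alpha x_0/2)$ lies in the polar cone of $\cC_{\alpha/2}$. Since $\langle y,x_0\rangle=\langle g,x_0\rangle-t\kappa$,
\[
\|\Pi_{\cC_{\alpha/2}}g\|_2^2\le\|y+t\alpha x_0/2\|_2^2\le\|y\|_2^2+\alpha\Big(\frac{\langle g,x_0\rangle^2}{\kappa}-\frac{t^2\kappa}2\Big).
\]
Take expectations, and use $\E t^2\ge(n-\delta)/d\ge\Lambda^{-3}$ and $\kappa\ge\sqrt n/\Lambda$.

(ii) We may assume that $n$ is large. Put $t_0=\Lambda^{-3/2}/2$, $\ \theta=t_0/(4\Lambda)$ and $r_0=\theta/8$. Define
\begin{align*}
U_1&=\{u\in S^{n-1}:P'(x_0;u)\le\alpha,\ \langle x_0,u\rangle\ge-\theta/2\},\\
U_2&=\{u\in S^{n-1}:P(x_0+r_0u)-\kappa\le\alpha r_0\}.
\end{align*}
We first show that these sets have smaller width than $\cC_0$. By Gaussian concentration, with probability at least $1-Ce^{-cn}$,
\[
\|g\|_2\le2\sqrt n,\qquad\|tp\|_2\ge\tfrac12\sqrt{n/\Lambda},\qquad|\langle g,x_0\rangle|\le2\theta\sqrt n .
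\]
Then $t_0\le t\le2\Lambda$ and $\langle y,x_0\rangle\le-2\theta\sqrt n$. So $2\theta\sqrt n\le\|y\|_2\le2\sqrt n$, and the unit vector $u_0=y/\|y\|_2$ has $\langle u_0,x_0\rangle\le-\theta$.

Next we show that moving along $u_0$ changes the signs of many coefficients. The vector $D^\top x_0$ has norm one and at least $\kappa^2\ge n/\Lambda^2$ nonzero entries. Hence there is a set $J$ of at least $n/(2\Lambda^2)$ indices with $0<|\langle d_i,x_0\rangle|\le2\Lambda/\sqrt n$. Let $\sigma_i=\operatorname{sign}\langle d_i,x_0\rangle$ and
\[
\Phi(u)=\sum_{i\in J}\big(-\sigma_i\langle d_i,u\rangle-|\langle d_i,x_0\rangle|/r_0\big)_+ .
\]
The function $\Phi$ is $\sqrt d$-Lipschitz, and
\begin{equation}\label{curv}
P(x_0+r_0u)-\kappa\ge r_0\langle p,u\rangle+2r_0\Phi(u).
\end{equation}
Because $|\langle d_i,g-y\rangle|\le2\Lambda^2$,
\[
\|y\|_2\,\Phi(u_0)\ge\sum_{i\in J}\big(-\sigma_i\langle d_i,g\rangle-2\Lambda^2-4\Lambda/r_0\big)_+ .
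\]
The right side has mean at least $cn$ and is $\sqrt d$-Lipschitz in $g$. Thus $\Phi(u_0)\ge c_1\sqrt n$ with probability at least $1-Ce^{-cn}$.

For any unit vector $u$,
\[
\langle g,u\rangle=\|y\|_2\big(1-\tfrac12\|u-u_0\|_2^2\big)+t\langle p,u\rangle .
\]
If $u\in U_1$, then $\langle p,u\rangle\le\alpha$ and $\|u-u_0\|_2\ge\theta/2$. If $u\in U_2$, then $\langle p,u\rangle\le\alpha-2\Phi(u)$ by \eqref{curv}, and either $\|u-u_0\|_2\ge c_1/(2\Lambda)$ or $\Phi(u)\ge c_1\sqrt n/2$. In every case
\[
\langle g,u\rangle\le\|y\|_2+2\Lambda\alpha-c\sqrt n .
\]
On the exceptional event we bound the supremum by $\|g\|_2$. For small $a$ this gives $w(U_1\cup U_2)\le\sqrt\delta-c_2\sqrt n$. By Lemma \ref{gauss}(i), if $m\ge\delta-c_2^2n/4$, then $\ker A$ misses $U_1\cup U_2$ with probability at least $1-Ce^{-cn}$.

Assume this, and also that $\ker A\cap\cC_{\alpha/2}=\{0\}$. Let $h\in\ker A$ and $\|v\|_2\le1$ satisfy
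\begin{equation}\label{desc}
P(x_0+h)-\kappa\le\alpha\langle v,h\rangle .
\end{equation}
We claim that $\|h\|_2<r_0$, and that $h=0$ if $\|v-x_0\|_2\le2r_0$.

Suppose $h\ne0$ and put $u=h/\|h\|_2$. If $\|h\|_2\ge r_0$, convexity puts $u$ in $U_2$, which proves the first claim. Convexity also gives $P'(x_0;u)\le\alpha\langle v,u\rangle\le\alpha$. As $u\notin U_1$, we have $\langle x_0,u\rangle<-\theta/2$. If $\|v-x_0\|_2\le2r_0=\theta/4$, it follows that $\langle v,u\rangle\le\langle x_0,u\rangle/2$. Then $u\in\cC_{\alpha/2}$, a contradiction.

By the first claim, each DCA subproblem has a minimizer, and $\|x^1-x_0\|_2<r_0$. The next vector $v=x^1/\|x^1\|_2$ is within $2r_0$ of $x_0$, so $x^2=x_0$ by the second claim. In particular, $x_0$ is the only stationary point. Finally, let $x_0+h$ be feasible with objective value at most that of $x_0$. It satisfies \eqref{desc} with $v$ a subgradient of $\|\cdot\|_2$ at $x_0+h$, and the two claims give $h=0$.

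The last assertion of the theorem follows from Lemma \ref{gauss}(iii), after decreasing $a$ so that $\delta_*\ge\delta-cn$.
\end{proof}

\section{Conclusions}\label{s5}

For Gaussian measurements, the concave term in $\ell_1-\alpha\ell_2$-analysis gives a provable gain that a few convex programs realize. For localized tight frames it saves a fixed fraction of the measurements when $\alpha$ is of order $\sqrt n$. For two-level images it replaces a polynomial number of measurements by a polylogarithmic one on rectangles, and raises the error exponent from $2/3$ to the optimal value $1$ on curved edges.

We have not treated Fourier sampling or the projected FISTA iteration of \cite{LGG}. Our changes of exponent also require known grey levels. Whether a local form of the concave term gives them for unknown levels remains open.

\appendix
\section{The Proof of Proposition \ref{width}}\label{app}

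Let $h=x-\tilde x\in\cK(s)$. By \eqref{breg} and \eqref{facts}, $R(x)+R(\tilde x)\le s^2+C$. If $s\ge1$, then (i) and (ii) follow from \eqref{direq} with $\epsilon=1$. So assume $1/N\le s<1$. We split $h$ with a partition of unity and use the product rule
\begin{equation}\label{leib}
\partial_j(\phi h)=\phi\,\partial_jh+(\partial_j\phi)\,T_jh .
\end{equation}

\textbf{(i)} Let $\chi(y)=\min(1,(2-y)_+)$ and $\varrho=\max(\varrho_1,\varrho_2)$. For those $\ell\in\{s,2s,4s,\dots\}$ with $\ell\le1$, put $\chi_\ell=\chi(\varrho/(2\ell))-\chi(\varrho/\ell)$. The $O(\log N)$ functions
\[
\phi_0=\chi(\varrho/s),\qquad\phi_{\ell,1}=\chi_\ell\,\big(1-\chi(2\varrho_1/\ell)\big),\qquad\phi_{\ell,2}=\chi_\ell\,\chi(2\varrho_1/\ell)
\]
form a partition of unity. Assign the scale $\ell=s$ to $\phi_0$. A member $\phi$ of scale $\ell$ has $|\partial_j\phi|\le C/\ell$, and its support has area at most $C\ell^2$. Moreover $\varrho_j\ge\ell/2$ on the support of $\phi_{\ell,j}$.

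Since $|\partial_j(\phi z_j)|\le C/\ell$ and $\|x\|_\infty\le1$, summation by parts gives
\[
N^{-2}\sum_i\phi(i)\|\nabla x(i)\|\le B(x)+\big(\nabla^\top(\phi z),x\big)\le s^2+C\ell\le C\ell .
\]
The same holds for $x_0$. By \eqref{leib}, $R(\phi h)\le C\ell$. For $\phi_0$, \eqref{direq} with $\epsilon=1$ now gives $|(W,\phi_0h)|\le C\,\Xi s$.

For $\phi=\phi_{\ell,j}$, \eqref{pin} and \eqref{leib} give $|\partial_j(\phi h)|_1\le Cs^2/\ell$. Applying \eqref{direq} with $t=e_j$ and $\epsilon=s^2/\ell^2$, we obtain
\[
|(W,\phi h)|\le\Xi\,\frac\ell s\Big(s^2+\frac{Cs^2}\ell+\frac{s^2}{\ell^2}\,C\ell\Big)\le C\,\Xi s .
\]
Summing gives $|(W,h)|\le C\,\Xi s\log N$. As $\Xi$ does not depend on the image, (i) follows.

\textbf{(ii)} Take a nonnegative partition of unity $\{\phi\}$ with supports of diameter at most $Cs$ and with $\sum_\phi\|\nabla\phi\|\le C/s$ at every pixel. Since $Z$ is Lipschitz, for each $\phi$ there is a unit vector $t=t_\phi$ with $|t\cdot z|\le Cs$ on the support of $\phi$.

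At a pixel of this support, let $y\in\R^2$ and $\beta=\|y\|_2-z\cdot y$. Since $z\cdot y\le|t^\perp\cdot y|+Cs|t\cdot y|$,
\[
|t\cdot y|^2\le2\|y\|_2\big(\|y\|_2-|t^\perp\cdot y|\big)\le2\|y\|_2\big(\beta+Cs|t\cdot y|\big).
\]
Therefore $|t\cdot y|\le\beta/s+Cs\|y\|_2$. Apply this to $y=\nabla x(i)$ and to $y=\nabla\tilde x(i)$, and recall that $B(\tilde x)\le C\tau\le Cs^2$. With \eqref{leib} we obtain
\begin{align*}
\sum_\phi|t_\phi\cdot\nabla(\phi h)|_1&\le\frac{B(x)+B(\tilde x)+C|h|_1}s+Cs\big(R(x)+R(\tilde x)\big)\le Cs,\\
\sum_\phi R(\phi h)&\le R(h)+C|h|_1/s\le C .
\end{align*}
Summing \eqref{direq} over $\phi$ with $\epsilon=s$ gives $|(W,h)|\le C\,\Xi\sqrt s$. This proves (ii).

\textbf{(iii)} Let $N'=N^4$ and $\tau'=N^{-2}$, so that $\tau'=(N')^{-1/2}$. Write
\[
\tilde x-x_0=S_N\big(S_{N'}f_\tau-S_{N'}f_{\tau'}\big)+S_N(f_{\tau'}-f).
\]
By Lemma \ref{disc} on the grid of side $N'$, the difference in the first term lies in the set $\cK(C\sqrt\tau)$ of that grid. The map $S_N$ is an orthogonal projection in $L^2$, so it does not increase $\bar w$. By (ii), the first terms have width at most $C\tau^{1/4}\log N$. The second term has $|\cdot|_1$ norm at most $CN^{-2}$. It contributes at most $CN^{-2}\,\E\|W\|_\infty\le CN^{-1}\sqrt{\log N}$. \qed

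\begin{thebibliography}{99}\small

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014).

\bibitem{BO} M. Burger and S. Osher, Convergence rates of convex variational regularization, \emph{Inverse Problems} 20 (2004).

\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, \emph{Appl. Comput. Harmon. Anal.} 31 (2011).

\bibitem{CEN} T. F. Chan, S. Esedo\u glu and M. Nikolova, Algorithms for finding global minimizers of image segmentation and denoising models, \emph{SIAM J. Appl. Math.} 66 (2006).

\bibitem{CG} S. Chatterjee and S. Goswami, New risk bounds for 2D total variation denoising, \emph{IEEE Trans. Inform. Theory} 67 (2021).

\bibitem{Donoho} D. L. Donoho, Compressed sensing, \emph{IEEE Trans. Inform. Theory} 52 (2006).

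\bibitem{GKM} M. Genzel, G. Kutyniok and M. M\"arz, $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?, \emph{Appl. Comput. Harmon. Anal.} 52 (2021).

\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, Springer, 1988.

\bibitem{HW} M. Holler and B. Wirth, Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757.

\bibitem{HWY} Y. Hu, H. Wang and X. Yang, $\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence, arXiv:2603.02682.

\bibitem{HR} J.-C. H\"utter and P. Rigollet, Optimal rates for total variation denoising, in \emph{Proc. Conference on Learning Theory}, 2016.

\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, \emph{IEEE Trans. Inform. Theory} 61 (2015).

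\bibitem{LGG} P. Li, H. Ge and P. Geng, Signal and image reconstruction with tight frames via unconstrained $\ell_1-\alpha\ell_2$-analysis minimizations, arXiv:2112.14510.

\bibitem{LLS} J. Lin, S. Li and Y. Shen, New bounds for restricted isometry constants with coherent tight frames, \emph{IEEE Trans. Signal Process.} 61 (2013).

\bibitem{LW} P.-L. Loh and M. J. Wainwright, Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima, \emph{J. Mach. Learn. Res.} 16 (2015).

\bibitem{MRO} K. Morita, F. Ricci-Tersenghi and M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.

\bibitem{NW} D. Needell and R. Ward, Stable image reconstruction using total variation minimization, \emph{SIAM J. Imaging Sci.} 6 (2013).

\bibitem{SSWH} T. Sch\"ule, C. Schn\"orr, S. Weber and J. Hornegger, Discrete tomography by convex--concave regularization and D.C. programming, \emph{Discrete Appl. Math.} 151 (2005).

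\bibitem{TW} H. Tran and C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations, \emph{Results Appl. Math.} 3 (2019).

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{YLHX} P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, \emph{SIAM J. Sci. Comput.} 37 (2015).

\bibitem{Zhang} T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270.

\end{thebibliography}

\end{document}
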